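# Rapid Mixing and a Sharp Sampling Threshold for Densely Sampled Phylogenies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian phylogenetics relies on Markov chains over tree topologies, yet few properties of a data set are known to guarantee that these chains converge quickly. We give one that can be checked by counting. Consider an irreducible, reversible mutation process on a finite state space, with a uniform prior on topologies and independent exponential branch lengths. If every state is observed at least three more times than it has neighbors in the mutation graph, then the tree bisection and reconnection chain for the unheated posterior has relaxation time polynomial in the number of taxa and the largest mutation rate. The data need not fit any tree. The proof shows that the posterior is, within constant factors, the image of a log-concave mixture of random spanning trees.

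We derive two consequences for the $q$-state symmetric model. The first is rapid mixing for alignments of any length, provided that the prior favors sufficiently short branches and the haplotype network is connected and satisfies two counting conditions. The second is a sharp threshold at $\log_q N_0$ sites, for $N_0$ sequences drawn from the model at a fixed rate and then supplemented by an adversary. With high probability, below the threshold no added taxa can prevent polynomial mixing of the three standard chains, while above it a vanishing fraction of added taxa forces mixing time $\exp(N_0^{\Omega(1)})$. Above the threshold, no efficient sampler exists unless NP = RP.

**Key words:** Bayesian inference, log-concavity, Markov chain Monte Carlo, phylogenetic trees, spanning trees.

## 1. INTRODUCTION

POSTERIOR PROBABILITIES OF PHYLOGENIES are usually estimated by a random walk that rearranges a tree by nearest neighbor interchange (NNI), subtree pruning and regrafting (SPR), or tree bisection and reconnection (TBR). The estimates can be trusted only after the walk has mixed. One would therefore like to know which data sets make these walks mix quickly, and where efficient sampling becomes impossible.

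The theory is well developed when there are no data and the target is uniform (Aldous, 2000; Diaconis and Holmes, 2002; Spade et al., 2014; Féray and Teyssier, 2026). With data, Štefankovič and Vigoda (2011) proved rapid mixing of SPR when sufficiently many characters are generated by one tree with very short branches. In the other direction, Mossel and Vigoda (2006) showed that a mixture of two trees on five taxa can make the mixing time exponential in the number of characters.

Misra et al. (2011) took a different route. Their chain moves among assignments of ancestral sequences, and at each step it finds the topology by optimizing a degree-constrained spanning tree. For $N$ taxa and $M$ binary characters, they proved rapid mixing at inverse temperature $O(1/(NM\ln M))$, for a distribution from which suboptimal topologies have been removed.

In this article, we use the separation between ancestral sequences and spanning trees to analyze the standard chains on the full, unheated posterior. We introduce polynomially many ancestors, most of which leave no sampled descendants, drop the degree constraints, and choose the spanning tree at random. The main observation is that, for densely sampled data, the numbers of ancestors in the various states then have an essentially log-concave law. This leads to three results.

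- **Dense data (Theorem 1).** If every state is observed at least three more times than its degree in the mutation graph, TBR has polynomial relaxation time. The bound is independent of how small the mutation rates are, so it holds even when one move can change the likelihood by an exponentially large factor.
- **Long sequences (Theorem 2).** Under the symmetric model with a short-branch prior, it suffices that the observed sequences form a connected network, that those on cycles are observed often enough, and that each unobserved sequence has boundedly many observed neighbors. The alignment may have any length and many conflicting sites.
- **A sharp threshold (Theorem 3).** For data drawn from the symmetric model at a fixed rate and supplemented with adversarial taxa, NNI, SPR, and TBR all mix rapidly when the drawn taxa outnumber the possible sequences by a polynomial factor. When the reverse holds, all three can be slow and sampling is NP-hard.

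Several ingredients are borrowed. Spanning trees on imputed ancestors also appear in Friedman et al. (2002). That a large random labeled tree induces a uniform binary tree on a few marked vertices is due to Aldous (1993), and formulas like our Equation 6 go back to Knuth (1968). Our hardness proof draws on the exact cover reduction of Foulds and Graham (1982), the comparison of likelihood with parsimony (Chor and Tuller, 2006; Roch, 2006), encodings in logarithmic dimension (Trevisan, 2000), and nearly disjoint set systems (Nisan and Wigderson, 1994).

We first fix notation and the likelihood model. Section 4 constructs the spanning tree representation, Section 5 proves the mixing bounds, and Section 6 establishes the threshold.

## 2. NOTATION

Let $\chi$ be a set of $N\ge4$ taxa. Taxon $i$ has a state $x_i$ in a finite set $\mathcal S$, and $n_x$ is the number of taxa in state $x$. For an alignment, $\mathcal S$ is the set of all possible sequences.

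A *phylogeny* is an unrooted tree with leaf set $\chi$ whose internal nodes have degree three. Each edge defines a split $X|Y$ of the taxa, and we call $X$ and $Y$ *clades*. The restriction of $T$ to a set $X$ of taxa is $T|_X$. Two distinct phylogenies are *TBR neighbors* if they share a split $X|Y$ and have the same restrictions to $X$ and to $Y$. Every NNI move is an SPR move, every SPR move is a TBR move, and a phylogeny has $O(N^3)$ TBR neighbors.

The NNI, SPR, and TBR chains are the lazy Metropolis–Hastings chains on phylogenies that propose only the corresponding neighbors, each with probability $\Omega(N^{-3})$. Mixing times are measured from the worst start to total variation distance $1/4$.

For nonnegative weights $w$ on phylogenies and a set $\mathcal A$ of phylogenies, put

$$\partial w(\mathcal A)=\sum\min\{w(T),w(T')\},$$

where the sum is over TBR neighbors $T\in\mathcal A$, $T'\notin\mathcal A$. We say that $w$ has *expansion* $\psi$ if $\partial w(\mathcal A)\ge\psi\min\{w(\mathcal A),w(\mathcal A^c)\}$ for all $\mathcal A$. If a positive distribution $\pi$ has expansion $\psi$, the conductance bound of Sinclair and Jerrum (1989) shows that its TBR chain has

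$$\text{relaxation time }O(N^6\psi^{-2}),\qquad\text{mixing time }O\big(N^6\psi^{-2}\ln(1/\min\pi)\big).\tag{1}$$

A *random spanning tree* of a weighted graph has probability proportional to the product of its edge weights. We use three known facts.

**Fact A** (Anari et al., 2019, Theorem 1.1). Delete a uniform edge of a spanning tree and reconnect the two parts by an edge chosen in proportion to its weight. On a graph with $r$ vertices, this *exchange walk* is reversible for the random spanning tree and has spectral gap at least $1/r$.

**Fact B** (Burton and Pemantle, 1993; Lyons and Peres, 2016, Chapter 4). For a random spanning tree $\mathcal T$ there is a symmetric positive semidefinite matrix $Y$ with $\Pr(e\in\mathcal T)=Y_{ee}$ and $\Pr(e,f\in\mathcal T)=Y_{ee}Y_{ff}-Y_{ef}^2$ for $e\ne f$. The entrywise square of $Y$ is positive semidefinite, so for all real $g_e$,

$$\operatorname{Var}\sum_{e\in\mathcal T}g_e\le\sum_e\Pr(e\in\mathcal T)\,g_e^2 .$$

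**Fact C** (Lovász and Simonovits, 1993). Let $f$ be log-concave on a convex body of diameter at most $\Delta$. If a piecewise linear surface divides the body into two parts, the integral of $f$ over the surface is at least $2/\Delta$ times the smaller of its integrals over the parts.

## 3. LIKELIHOOD MODEL

Let $Q$ be an irreducible rate matrix on $\mathcal S$, reversible with respect to a distribution $\mu$. The *mutation graph* $\mathcal G$ joins distinct states $x,y$ when $Q(x,y)>0$. All phylogenies are equally likely a priori, and branch lengths are independent and exponential, as in Equation 4 of Misra et al. (2011). We take the mean branch length as the unit of time. Integrating out a branch length gives the stochastic matrix

$$G=\int_0^\infty e^{tQ}e^{-t}\,dt=(I-Q)^{-1}.$$

The posterior $\pi(T)$ is proportional to

$$W(T)=\sum_\phi\ \prod_{v\in T}\mu(\phi_v)\prod_{uv\in T}\frac{G(\phi_u,\phi_v)}{\mu(\phi_v)},\tag{2}$$

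where $\phi$ ranges over assignments of states to nodes that agree with the data. As in Mossel and Vigoda (2006), the chains use these integrated weights. Put

$$\Lambda=1+\max_x|Q(x,x)|,\qquad K=1/\min_{x,y}G(x,y).$$

Let $c_x$ be the number of edges at $x$ that lie on a cycle of $\mathcal G$. It is at most the degree of $x$. We call the data **dense** if $n_x\ge c_x+3$ for every $x\in\mathcal S$. In that case $|\mathcal S|\le N/3$, and dynamic programming evaluates $W(T)$ in polynomial time.

**Lemma 1.** *For any data:*

*(a) All entries of $G$, $G^2$, and $\mu$ lie in $[1/K,1]$. Also $G(x,x)\ge1/\Lambda$ and $G^2(x,y)\le|\mathcal S|\,G(x,y)$.*

*(b) If $X|Y$ is a split of $T$, then $K^{-3}\le W(T)/\big(W(T|_X)W(T|_Y)\big)\le K^3$.*

*(c) Every phylogeny has $\pi(T)\ge(2NK)^{-N}$.*

**Proof.** (a) The rows of $G^2$ and the vector $\mu=\mu G$ are averages of rows of $G$. The entry $G(x,y)$ is the expected time spent at $y$ by the process started at $x$ and killed at rate one. The first holding time gives $G(x,x)\ge1/\Lambda$. The killed process hits $z$ with probability $G(x,z)/G(z,z)\ge G(x,z)$, so $G(x,z)G(z,y)\le G(x,y)$. Now sum over $z$.

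(b) The factor of the splitting edge in Equation 2 lies in $[1/K,K]$. Removing that edge leaves two trees, each with at most one subdivided edge. Such an edge carries $G^2$ instead of $G$, which is another factor in $[1/K,K]$.

(c) Root $T$ at taxon 1 and condition on the internal states. This shows that $W(T)/\mu(x_1)\in[K^{-N},1]$. There are fewer than $(2N)^N$ phylogenies. ■

**The symmetric model.** Here $\mathcal S=\{0,\dots,q-1\}^M$ for a fixed $q\ge2$, and $Q(x,y)=\rho$ when $x$ and $y$ differ at exactly one site. The other off-diagonal rates are zero. The cases $q=2$ and $q=4$ are the Cavender–Farris–Neyman and Jukes–Cantor models. Along a branch of length $t$, each site is independently *refreshed*, meaning replaced by a uniform letter, with probability $1-e^{-q\rho t}$. With $t_0=\ln(2qM)/(q\rho)$, it follows that

$$\tfrac12q^{-M}\le e^{tQ}(x,y)\le2q^{-M}\qquad(t\ge t_0).\tag{3}$$

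In particular, $K\le2e^{t_0}q^M=(2M)^{O(1)}q^M$ when $\rho$ is fixed.

## 4. SPANNING TREES ON ANCESTRAL STATES

Throughout this section the data are dense. For a large absolute constant $C_0$, set

$$R=\lceil C_0N\Lambda\rceil,\quad\varepsilon=R^{-8},\quad P=I+\varepsilon Q,\quad\theta=\frac1{1+\varepsilon},\quad\lambda=\theta e^{-\theta}.$$

The matrix $P$ is stochastic, and $b(x,y)=P(x,y)/\mu(y)$ is symmetric. Since $I-\theta P=\theta\varepsilon(I-Q)$, Lemma 1(a) gives, entrywise,

$$\sum_{k\ge0}(\theta P)^k=\frac G{\theta\varepsilon},\qquad\sum_{k\ge1}(\theta P)^k\ge(1-\varepsilon\Lambda)\frac G{\theta\varepsilon}.\tag{4}$$

Let $U=(U_x)$ be an integer row vector with $U_x\ge n_x$, and write $|U|=\sum_xU_x$. Its vertex set consists of the taxa and, for each $x$, *hidden vertices* $(x,1),\dots,(x,U_x-n_x)$ in state $x$. A *configuration* is a pair $(U,F)$, where $F$ is any tree on this vertex set. Writing $\phi_v$ for the state of $v$, we give it weight

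$$\lambda^{|U|}\prod_x\frac{\mu(x)^{U_x}}{(U_x-n_x)!}\prod_{uv\in F}b(\phi_u,\phi_v).\tag{5}$$

Thus, given $U$, the tree $F$ is a random spanning tree.

To read a phylogeny from $F$, fix a total order on all possible vertices. Replace each vertex $v$ by a path with one node for each neighbor of $v$, in that order, and attach each edge of $F$ to the corresponding nodes. If $v$ is a taxon, extend its path by a leaf carrying the taxon's label. The result has maximum degree three. Its restriction to $\chi$ is a phylogeny, denoted $T(F)$.

**Lemma 2.** *Attaching a hidden leaf to $F$ does not change $T(F)$. If $F$ and $F'$ differ by the exchange of one edge, then $T(F)$ and $T(F')$ are equal or are TBR neighbors.*

**Proof.** An additional edge at $v$ only inserts a node into the path of $v$. It does not alter the phylogeny induced on the taxa on $v$'s side of that edge. This proves the first claim.

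For the second, let $X$ and $Y$ be the taxa in the two components of $F\cap F'$. By the same observation, $T(F)$ and $T(F')$ have equal restrictions to $X$ and to $Y$. If one of these sets is empty, the phylogenies are equal. Otherwise both contain the split $X|Y$. ■

Let $\mathcal B$ be the set of integer vectors with $R^{13}\le U_x\le R^{18}$ for all $x$.

**Lemma 3.** *The weights in Equation 5 have a finite sum. Under the resulting distribution $\mathbb P$, every phylogeny $T$ satisfies*

$$\mathbb P(T(F)=T)\le2\pi(T),\qquad\mathbb P(T(F)=T,\ U\in\mathcal B)\ge\pi(T)/4 .$$

**Proof.** Let the *skeleton* $\sigma$ be the smallest subtree of $F$ containing the taxa. Group configurations up to relabeling of hidden vertices within each state, and direct the edges away from taxon 1. A class has weight

$$\lambda^{|U|}\mu(x_1)\prod_{u\to v}P(\phi_u,\phi_v)\big/|\mathrm{Aut}\,F|,$$

where automorphisms preserve states and fix the taxa, and hence fix $\sigma$.

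Consider the branching process in which a vertex in state $x$ has, independently for each $y$, a Poisson number of children in state $y$ with mean $\theta P(x,y)$. It is subcritical. Started from the vertices of $\sigma$, it produces the rest of $F$ with probability $e^{-\theta|U|}\prod\theta P(\phi_u,\phi_v)/|\mathrm{Aut}\,F|$, where the product is over edges outside $\sigma$. Comparing the two expressions shows that a skeleton has total weight

$$\theta\mu(x_1)\prod_{u\to v\text{ in }\sigma}\theta P(\phi_u,\phi_v),$$

and that, given the skeleton, the rest of $F$ is this branching process.

*Comparison with $W$.* If $T(F)=T$, then $\sigma$ is obtained by replacing each edge of $T$ by a walk in $\mathcal S$ with $k\ge0$ steps, where $k=0$ means contraction. Call $\sigma$ *regular* if its taxa are leaves and its degrees are at most three. Regular skeletons with phylogeny $T$ correspond bijectively to systems of walks with all $k\ge1$.

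Put $C=\theta(\theta\varepsilon)^{-(2N-3)}$. By Equation 4, the configurations with phylogeny $T$ have weight at most $CW(T)$. Those with a regular skeleton have weight at least $(1-\varepsilon\Lambda)^{2N}CW(T)\ge CW(T)/2$. This proves finiteness and the first inequality. It also shows that a regular skeleton with phylogeny $T$ occurs with probability at least $\pi(T)/2$.

Condition on that event and on the states at the internal nodes of $T$. It remains to show that $U\in\mathcal B$ with probability at least $1/2$. The walks on the edges are now independent.

*Upper bound on $U$.* We have $\sum_{k\ge0}(k+1)(\theta P)^k=G^2/(\theta\varepsilon)^2$. By Equation 4 and Lemma 1(a), each walk has at most $2|\mathcal S|/(\theta\varepsilon)$ vertices in expectation. Each skeleton vertex has expected total progeny $1/(\theta\varepsilon)$, counting itself. Hence $\mathbb E|U|\le2N^2\varepsilon^{-2}$, and $|U|>R^{18}$ has probability at most $0.1$.

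*Lower bound on $U$.* Put $\zeta=1/(50N)$ and $j=\zeta/(\varepsilon\Lambda)$. Fix a state $x$ and a taxon in that state. Inserting $\lfloor j\rfloor$ steps that stay at $x$, at the taxon's end of its pendant walk, is injective. It multiplies the weight by $(\theta P(x,x))^{\lfloor j\rfloor}\ge(1-\varepsilon\Lambda)^{\lfloor j\rfloor}\ge1-\zeta$. So with probability at least $1-\zeta$ the skeleton has at least $j$ vertices in state $x$.

Explore their descendants one at a time, following only children in state $x$. The number of unexplored vertices is a random walk started at or above $j$. Its steps have mean at least $-\varepsilon\Lambda$ and variance at most one. In $\zeta j^2$ steps the drift loses at most $\zeta^2j\le j/2$. By Kolmogorov's inequality, the walk reaches zero in that time with probability at most $4\zeta$. Therefore $U_x\ge\zeta j^2\ge R^{13}$ except with probability $5\zeta$. A union bound over $x$ costs at most $0.1$. ■

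Let $\nu$ be the law of $U$ under $\mathbb P$.

**Lemma 4.** *There is a concave function $\Phi$ on $(0,\infty)^{\mathcal S}$ such that $|\ln\nu(U)-\Phi(\xi)|\le1$ whenever $U\in\mathcal B$ and $\|\xi-U\|_\infty\le1/2$.*

**Proof.** Define

$$\Theta(U)=\sum_{\mathcal T}\prod_{xy\in\mathcal T}b(x,y)U_xU_y,$$

where $\mathcal T$ ranges over spanning trees of $\mathcal G$.

Consider the Laplacian on the vertex set of $U$ with edge weights $b$. A vector supported on state $x$ with sum zero is an eigenvector with eigenvalue $(UP)_x/\mu(x)$. These vectors account for $U_x-1$ eigenvalues. On vectors that are constant on each state, the Laplacian acts as $\operatorname{diag}(U)^{-1}$ times the Laplacian of $\mathcal G$ with weights $b(x,y)U_xU_y$. Summing principal minors shows that the nonzero eigenvalues of this matrix have product $|U|\Theta(U)/\prod_xU_x$. The matrix-tree theorem now gives

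$$\nu(U)\propto\lambda^{|U|}\,\Theta(U)\prod_x\frac{(UP)_x^{\,U_x-1}}{U_x\,(U_x-n_x)!}.\tag{6}$$

Up to an additive constant, define

$$\Phi(U)=(1+\ln\lambda)|U|+\sum_xU_x\ln\frac{(UP)_x}{U_x}+\sum_x\Big(n_x-\frac52\Big)\ln U_x+\ln\Theta(U).$$

Within sup-distance $1/2$ of $\mathcal B$ we have $|(UP)_x/U_x-1|\le\varepsilon\Lambda|U|/U_x\le R^{-2}$. Stirling's formula gives

$$\ln(U_x-n_x)!=(U_x-n_x+\tfrac12)\ln U_x-U_x+\tfrac12\ln2\pi+O(n_x^2/U_x).$$

So, for a suitable constant, $\ln\nu=\Phi+O(1/R)$ on $\mathcal B$. Moreover, $1+\ln\lambda=O(\varepsilon^2)$, and

$$\partial_x\Phi=(1+\ln\lambda)+\ln\frac{(UP)_x}{U_x}+\sum_yP(x,y)\Big(\frac{U_y}{(UP)_y}-1\Big)+O(N/U_x)=O(R^{-2}).$$

The claimed approximation follows when $C_0$ is large.

We turn to concavity. The first term of $\Phi$ is linear. The second is concave because $(r,r')\mapsto r\ln(r'/r)$ is jointly concave. For the others, differentiate twice at $t=0$ along the line $U_x(1+tu_x)$. The third term gives $-\sum_x(n_x-\frac52)u_x^2$.

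Let $\mathcal T$ be the random spanning tree of $\mathcal G$ with partition function $\Theta(U)$, and put $p_{xy}=\Pr(xy\in\mathcal T)$. The fourth term gives

$$\operatorname{Var}\sum_{xy\in\mathcal T}(u_x+u_y)-\sum_{xy}p_{xy}(u_x^2+u_y^2).$$

Edges on no cycle belong to every spanning tree and do not affect the variance. By Fact B and $(u_x+u_y)^2\le2(u_x^2+u_y^2)$, this expression is at most

$$\sum_{xy\text{ on a cycle}}p_{xy}(u_x^2+u_y^2)\le\sum_xc_xu_x^2 .$$

Since $n_x\ge c_x+3$, the sum of the last two terms of $\Phi$ is concave. ■

## 5. MIXING TIME FOR DENSELY SAMPLED DATA

### 5.1. Arbitrary reversible models

**Theorem 1.** *For every irreducible reversible $Q$ and all dense data, the posterior $\pi$ has expansion $(N\Lambda)^{-O(1)}$. The TBR chain has relaxation time $(N\Lambda)^{O(1)}$ and mixing time $(N\Lambda)^{O(1)}\ln(2K)$. The NNI and SPR chains have mixing time $(N\Lambda K)^{O(1)}$. All implied constants are absolute.*

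**Proof.** Fix $\mathcal A$ and put

$$a=\min\{\pi(\mathcal A),\pi(\mathcal A^c)\},\quad g(U)=\mathbb P(T(F)\in\mathcal A\mid U),\quad V=\sum_{U\in\mathcal B}\nu(U)g(U)(1-g(U)).$$

We will show that $R^{-O(1)}a\le V\le2R^{19}\,\partial\pi(\mathcal A)$.

For the upper bound, draw $(U,F)$ from $\mathbb P$ and obtain $F'$ by one step of the exchange walk. Since $|U|\le R^{19}$ on $\mathcal B$, Fact A gives

$$V\le R^{19}\Pr(T(F)\in\mathcal A,\ T(F')\notin\mathcal A).$$

By Lemma 2, only TBR neighbors $T,T'$ contribute. Both $(U,F)$ and $(U,F')$ have law $\mathbb P$. By Lemma 3, each pair therefore has probability at most $2\min\{\pi(T),\pi(T')\}$.

For the lower bound we may assume $V\le a/16$. Lemma 3 gives $\sum_{\mathcal B}\nu g\ge a/4$, and the points with $g<1/2$ contribute at most $2V$ to this sum. So the points of $\mathcal B$ with $g\ge1/2$ have $\nu$-mass at least $a/8$. The same argument with $1-g$ gives this bound for the remaining points.

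Replace each point of $\mathcal B$ by the unit cube centered there. The union is a cube of diameter at most $R^{19}$. Fact C, applied to $e^\Phi$, gives

$$\sum\nu(U^+)=\Omega(aR^{-19}).\tag{7}$$

Here the sum is over pairs $U,U^+\in\mathcal B$ such that $U^+$ is obtained by increasing one coordinate of $U$ by one, and exactly one of $g(U),g(U^+)$ is at least $1/2$.

Take such a pair, and let $v$ be the additional hidden vertex, in state $x$. By Equation 5, the configurations on $U^+$ in which $v$ is a leaf have total probability

$$\nu(U)\,\frac{\lambda(UP)_x}{U_x+1-n_x}\ge\frac{\nu(U)}4\ge\frac{\nu(U^+)}{30}.$$

The last step is Lemma 4 at the midpoint of $U$ and $U^+$. Given that $v$ is a leaf, deleting it yields the random spanning tree on $U$ and does not change the phylogeny. Hence

$$g(U^+)\ge g(U)/30,\qquad1-g(U^+)\ge(1-g(U))/30 .$$

It follows that $g(U^+)(1-g(U^+))\ge1/120$. Each $U^+$ occurs in at most $|\mathcal S|$ pairs, so Equation 7 gives $V\ge R^{-O(1)}a$. This proves the expansion bound. The TBR bounds follow from Equation 1 and Lemma 1(c).

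Finally, let $T,T'$ be TBR neighbors with common split $X|Y$. Sliding the two ends of the splitting edge through $T|_X$ and $T|_Y$ joins $T$ to $T'$ by NNI moves. By Lemma 1(b), all weights on this path are within a factor $K^6$ of each other. If $T\in\mathcal A$ and $T'\notin\mathcal A$, some NNI move on the path leaves $\mathcal A$. A given NNI move lies on $O(N^5)$ such paths, since a path is specified by one of its splits and four attachment edges. So restricting $\partial\pi(\mathcal A)$ to NNI pairs loses a factor $O(K^6N^5)$. These pairs are also SPR pairs, and the conductance bound finishes the proof. ■

### 5.2. Sequences of arbitrary length

For long sequences, almost all states are unobserved. Under the symmetric model, let the *haplotype network* $\mathcal H$ be the subgraph of $\mathcal G$ induced by the observed sequences.

**Theorem 2.** *For each $q$ there is a constant $C$ with the following property. Consider the symmetric model with any number $M$ of sites, and let $1\le\kappa\le N$ be an integer. Suppose that:*

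1. *$\mathcal H$ is connected.*
2. *Each sequence $x$ on a cycle of $\mathcal H$ has $n_x\ge c_x+3$, with $c_x$ computed in $\mathcal H$.*
3. *Each unobserved sequence has at most $\kappa$ observed neighbors.*
4. *$(q-1)M\rho\le1$ and $\rho\le N^{-C\kappa}$.*

*Then the TBR chain for the posterior, with ancestral sequences unrestricted, mixes in $(N\ln(1/\rho))^{O(\kappa)}$ steps.*

For an example, take all binary sequences $1^i0^{l-i}1^j0^{l-j}$ with $0\le i,j\le l$, each seven times. Conditions 1–3 hold with $\kappa=2$. There are $\Theta(\sqrt N)$ sites, and every site in the first half is incompatible with every site in the second.

**Proof.** Put $M'=(q-1)M$, $\omega=\rho/(1+M'\rho)$, and $L=N\ln(1/\rho)$. Then $M'\omega\le1/2$ and $\rho/2\le\omega\le\rho$. If $A$ is the adjacency matrix of $\mathcal G$, then $G$ is proportional to $\sum_k\omega^kA^k$.

A *history* on $T$ assigns a walk in $\mathcal G$ to each edge, consistently at the nodes and with the data. Its steps are *mutations*. A history $h$ with $m$ mutations has weight $w(h)=\omega^m$, and $\pi(T)$ is proportional to the total weight $w(T)$ of histories on $T$.

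Giving every internal node the sequence $x_1$ shows that $w(T)\ge\omega^{N^2}$. Dropping the constraints at all leaves but one shows that $\sum_h(3\omega/2)^m\le16^N$. Thus $\ln(1/\min\pi)=O(L^2)$. Also, for some $m_*=O(L^2)$, the histories with $m\le m_*$ carry at least half of every $w(T)$. Call them *short*.

Cutting a history at its mutations leaves $m+1$ *clusters*, each labeled by one sequence. The history is *minimal* if the labels are exactly the observed sequences, each used once. Let $w_0(T)$ be the weight of minimal histories on $T$.

*Step 1: $w_0$ has expansion $N^{-O(1)}$.* Add dummy taxa until every observed sequence on no cycle of $\mathcal H$ has at least three copies. The enlarged data are dense for the process on $\mathcal H$ with rate $\rho'$ on each edge. As $\rho'\to0$, its posterior converges to the normalized count of minimal histories. The expansion bound of Theorem 1 is uniform for small $\rho'$, so it holds in the limit.

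The clusters of a minimal history form a spanning tree of $\mathcal H$. If $x$ lies on no cycle, its cluster therefore has a fixed number of ends, and so a fixed number of places to attach a new taxon. Deleting the dummy taxa is thus a map with fibers of equal size onto the original minimal histories. It sends TBR neighbors to equal or neighboring phylogenies. Each phylogeny has $O(N^3)$ neighbors, so the expansion loses at most that factor.

*Step 2: repairing a history.* A *switch* joins two points of a history by a new edge, deletes another edge of the resulting cycle, and suppresses nodes of degree two. It changes the phylogeny by at most one TBR move. Let $h$ be a short history that is not minimal.

Suppose that two clusters have the same label. Join them by an edge without mutations, and delete an edge of the cycle that carries a mutation. This reduces $m$.

Otherwise all labels are distinct and some are unobserved. Choose an unobserved cluster $Y$ adjacent to at most one other unobserved cluster. It has between $2$ and $\kappa+1$ incident mutations. Any one of them separates the observed sequences into two nonempty sets, and some edge $xx'$ of $\mathcal H$ joins these sets. Join the clusters of $x$ and $x'$ by an edge with one mutation, and delete the edge of the cycle that carries the chosen mutation of $Y$.

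If the deleted edge has two or more mutations, $m$ decreases. If it has one, the switch is *neutral*: the labels are unchanged and $Y$ has one fewer incident mutation. Repeat with the same $Y$. When only two mutations remain at $Y$, they lie on one edge, and the next switch reduces $m$.

Fix all choices by any deterministic rule. We obtain a *round* consisting of at most $\kappa-1$ neutral switches followed by one reducing switch. Repeating rounds gives each short history a path to a minimal history.

*Step 3: congestion.* To reverse a switch ending at a short history $h'$, we choose two points of $h'$, a walk for the deleted edge, and the edge that was inserted. Apart from the walk, there are $L^{O(1)}$ choices. The sum over walks of the weight ratio $w(h)/w(h')$ is bounded as follows.

- For a neutral switch it is at most $1$.
- For a switch joining equal labels it is at most $\sum_{k\ge1}\omega^kM'^{\,k-1}\le2\omega$.
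- For any other reducing switch, the walk has distinct ends and $k\ge2$ steps. Off-diagonal entries of $A^2$ are at most $q$, and so all entries of $A^3$ are at most $(q+1)M'$. There are therefore at most $(q+1)M'^{\,k-2}$ such walks, each with ratio $\omega^{k-1}$. The sum is at most $2(q+1)\omega$.

So for some $J=L^{O(1)}$, the histories whose round ends at $h'$ have total weight at most $\kappa J^\kappa\omega\,w(h')$. By condition 4, this is at most $w(h')/2$ when $C$ is large. Summing over the number of rounds, the histories that reach $h'$ after zero or more complete rounds weigh at most $2w(h')$. Those whose path visits $h'$ at any time weigh at most $2\kappa J^\kappa w(h')$.

*Step 4: expansion of $w$.* Fix $\mathcal A$ and put $a=\min\{w(\mathcal A),w(\mathcal A^c)\}$. By Step 3, the short histories whose paths cross between $\mathcal A$ and $\mathcal A^c$ weigh at most $2\kappa J^\kappa\,\partial w(\mathcal A)$. If they weigh at least $a/4$, we have the required bound.

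Otherwise, short histories of weight at least $a/4$ stay in $\mathcal A$ throughout, so $w_0(\mathcal A)\ge a/8$. The same holds for $\mathcal A^c$. Step 1 then gives $\partial w(\mathcal A)\ge\partial w_0(\mathcal A)\ge N^{-O(1)}a$. In both cases the expansion is $L^{-O(\kappa)}$, and Equation 1 applies. ■

## 6. A SHARP THRESHOLD

Fix $q\ge2$, a rational rate $\rho>0$, and a rational $0<\alpha<1$. A *model sample* consists of $N_0$ sequences generated under the symmetric model on a phylogeny and branch lengths drawn from the prior. We study the posterior after further taxa are added.

### 6.1. Data sets

Assume in this subsection that $M\ge(1+\alpha)\log_qN_0$ and that $N_0$ is large.

A *triple system* is a family $\mathcal F$ of three-element subsets of an $n$-element set $X$, in which two triples share at most one element and each element lies in at most $d$ triples. For a phylogeny $T$ on $X$, let $a(T)$ be the number of triples that are clades. These triples are pairwise disjoint when $n\ge6$. Given $\gamma>0$, call $T$ *poor* if $a(T)\le(1-\gamma)n/3$.

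For fixed $d$ and $\gamma$, choose a large integer $k$, then a sufficiently small rational $p>0$, and then a positive rational $\delta\le p/(4\ln q)$. Assume that $1/p\le n\le N_0^\delta$, and put $s=\lceil pM\rceil$. Then $M\le sn$, $n\le e^s$, and $|\mathcal F|\le e^s$.

Give each triple $u$ a set $C_u$ of $s$ sites, so that any two sets share at most $s/(3dk^2)$ sites. Independent uniform sets have this property with probability at least $1-e^{-s}$, because a given pair fails with probability at most $2^s(2p)^{s/(3dk^2)}\le e^{-3s}$.

The added taxa are the elements of $X$. Taxon $i$ has letter 1 at the sites of $\bigcup_{u\ni i}C_u$ and letter 0 elsewhere.

**Lemma 5.** *Let $T$ be a phylogeny on a set $B$ with $|B|\ge7$. Take a family of nonempty subsets of size at most three, any two sharing at most one element. Suppose that $a$ of them are three-element clades. If $\ell(u)$ is the parsimony score of the indicator of $u$, then*

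$$\sum_u\big(|u|-\ell(u)\big)\le(|B|+1+a)/2 .$$

**Proof.** Call $|u|-\ell(u)$ the *saving* of $u$. In an optimal labeling, a component in state 1 with $j$ leaves and $j'\ge1$ boundary edges saves $j-j'$. So a set with positive saving is of one of three kinds:

1. It contains a cherry (two leaves with a common neighbor) and saves one.
2. It is a three-element clade, contains a cherry, and saves two.
3. Its three leaves hang from three consecutive internal nodes, and it saves one.

If $T$ has $c$ cherries, at most $c$ sets are of the first two kinds. Let $r$ be the number of the third kind.

The $|B|-c$ internal nodes adjacent to a leaf induce a union of paths. Each cherry lies at the end of a path, and a path contains two cherries only if it contains every internal node. So there are at least $c-1$ paths, with at most $|B|-2c+1$ edges in total. A set of the second kind spans one of these edges, and a set of the third kind spans two. Two sets spanning the same edge would share two elements. Hence $a+2r\le|B|-2c+1$. The total saving is at most $c+a+r$, which gives the claim. ■

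Put $\ell_0=3|\mathcal F|-2n/3$. Write $\mathcal L(T,t)$ for the likelihood of the sequences of $X$ on $T$ with branch lengths $t$.

**Lemma 6.** *If $T$ is poor and $f$ of its edges are longer than $t_0$, then*

$$\mathcal L(T,t)\le\big(2/\sqrt{N_0}\big)^f\,p^{\,s(\ell_0+\gamma n/7)}.$$

**Proof.** Root $T$ on an edge. Repeatedly cut off a lowest subtree that still has at least $k$ taxa, until fewer than $3k$ remain. This divides $X$ into at most $n/k$ *blocks* with between $k$ and $3k$ taxa each, whose spanning subtrees are disjoint.

For a block $B$, let $\ell_B$ be the sum of the parsimony scores of the sets $u\cap B$ on $T|_B$. Then $\ell_B\le3kd$ and $\sum_B\ell_B\le dn$. If a triple is a clade of $T|_B$ but not of $T$, one of the cut edges incident with that block hangs from the triple's subtree. There are at most $2n/k$ such triples over all blocks. Lemma 5 therefore gives

$$\sum_B\ell_B\ge3|\mathcal F|-\frac{n+a(T)}2-\frac{3n}{2k}.$$

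Since $T$ is poor, for large $k$ we get

$$(1-2/k)\sum_B\ell_B\ge\ell_0+\gamma n/7.\tag{8}$$

Next we bound the likelihood $\mathcal L_B$ of one block. The tree $T|_B$ has at most $6k$ edges. Let $y$ be the largest refresh probability among them. A site of parsimony score $j$ needs at least $j$ refreshes, so it has probability at most $(6ky)^j/q$. An all-zero site has probability at most $e^{-y/2}/q$, because leaves on opposite sides of a refreshed edge disagree with probability at least $1/2$.

At least $M/2$ sites are zero throughout $B$. For each triple $u$ meeting $B$, at least $s'=\lceil(1-1/k)s\rceil$ sites of $C_u$ belong to no other such triple, and these sites display the indicator of $u\cap B$. Every remaining site has probability at most $1/q$. With $D=s'\ell_B\le6kdpM$ and $p$ small, we obtain

$$q^M\mathcal L_B\le(6ky)^De^{-yM/4}\le(24kD/M)^D\le p^{(1-2/k)s\ell_B}.\tag{9}$$

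Now replace the transition matrix on each of the $f$ long edges by the constant $q^{-M}$. By Equation 3, this costs a factor of at most $2^f$. It splits $T$ into $f+1$ independent components. Components without taxa meet at least three long edges, so at least $f/2$ components contain taxa.

Discard the at most $f$ blocks whose spanning subtrees contain a long edge. Consider a component with taxa and $j$ remaining blocks. If $j=0$, its likelihood is at most $q^{-M}$. Otherwise, ignore its other taxa and separate the blocks by deleting $j-1$ edges. On each deleted edge, bound the transition probability by $1=q^M\cdot q^{-M}$. In both cases the component has likelihood at most $q^{-M}\prod_B(q^M\mathcal L_B)$.

Equations 8 and 9 now give

$$\mathcal L(T,t)\le\big(2q^{-M/2}p^{-3kds}\big)^f\,p^{\,s(\ell_0+\gamma n/7)}.$$

Finally, $q^{M/2}/\sqrt{N_0}\ge q^{\alpha M/4}\ge p^{-3kds}$ when $p$ is small. ■

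**Lemma 7.** *Add the taxa of $X$ to a model sample. With probability at least $1-e^{-sn}$, every exact cover $\mathcal C\subseteq\mathcal F$ of $X$ satisfies*

$$\pi(T|_X\text{ is poor})\le e^{-sn}\,\pi(\text{every triple of }\mathcal C\text{ is a clade of }T|_X).$$

**Proof.** Implied constants in this proof do not depend on $p$. Let $Z_0$ be the sum of $W$ over phylogenies on the model sample alone. Let $Z_{\rm poor}$ and $Z_{\mathcal C}$ be the sums of $W$ over the two events in the statement.

Take a phylogeny $T^*$ on $X$ in which each $u\in\mathcal C$ is a clade. Label the internal nodes of that clade by the indicator of $C_u$, and label all other internal nodes by zero. This labeling has at most $s(3|\mathcal F|-n)+sn/3=s\ell_0$ changes.

Restrict every refresh probability to $[p,2p]$. For large $M$, this has prior probability at least $e^{-s}$ per edge. Each change then has probability at least $p/q$, and each unchanged site has probability at least $e^{-4p}$. Hence $W(T^*)\ge e^{-O(sn)}p^{s\ell_0}$. Joining $T^*$ to each phylogeny on the model sample, and using Lemma 1(b) with $K=e^{O(M)}$, gives

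$$Z_{\mathcal C}/Z_0\ge e^{-O(sn)}p^{s\ell_0}.\tag{10}$$

A particular model sample has probability $Z_0/(2N_0-5)!!$. Therefore $(2N_0-5)!!\;\mathbb E[Z_{\rm poor}/Z_0]$ is the sum, over phylogenies $T$ on all taxa with $T|_X$ poor, of the marginal probability of the sequences of $X$.

Such a $T$ is obtained by hanging $j_e\ge0$ rooted binary trees, in order, on each edge $e$ of $T|_X$. The length of $e$ then has density $t^{j_e}e^{-t}/j_e!$. Rooted binary trees have exponential generating function $1-\sqrt{1-2z}$. Bounding a coefficient by evaluation at $z=(1-1/N_0)/2$, the number of trees with given $T|_X$ and $(j_e)$ is at most

$$4\cdot2^{N_0}N_0!\prod_e\big(1-N_0^{-1/2}\big)^{j_e}.$$

We also have $2^{N_0}N_0!/(2N_0-5)!!=O(N_0^3)$. Summing over the $j_e$ gives

$$\mathbb E[Z_{\rm poor}/Z_0]\le O(N_0^3)\sum_{T\text{ poor on }X}\int\mathcal L(T,t)\prod_ee^{-t_e/\sqrt{N_0}}\,dt_e .$$

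For each edge, the measure $e^{-t/\sqrt{N_0}}dt$ has mass at most $t_0$ on $[0,t_0]$ and total mass $\sqrt{N_0}$. By Lemma 6, the right side is at most

$$O(N_0^3)\,(2n)^n(t_0+2)^{2n}p^{s(\ell_0+\gamma n/7)}\le e^{O(sn)}p^{s(\ell_0+\gamma n/7)}.$$

For small $p$, this is at most $e^{-2sn}$ times the bound in Equation 10. Markov's inequality completes the proof. ■

### 6.2. Results

**Theorem 3.** *Fix $q$, $\rho$, and $\alpha$ as above. There is $0<\delta<1$ such that the following hold for a model sample of size $N_0\to\infty$.*

*(a) If $M\le(1-\alpha)\log_qN_0$, then with probability $1-o(1)$, for every choice of any number of additional taxa, the NNI, SPR, and TBR chains mix in $N^{O(1)}$ steps. Here $N$ is the total number of taxa.*

*(b) If $M\ge(1+\alpha)\log_qN_0$, there is a set of at most $N_0^\delta$ additional taxa, independent of the sample, for which all three chains have mixing time at least $\exp(N_0^\delta)$ with probability $1-o(1)$.*

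*(c) Let $M=\lceil(1+\alpha)\log_qN_0\rceil$. Suppose that a randomized polynomial-time algorithm, for each set of at most $N_0^\delta$ additional taxa, samples within total variation distance $1/4$ of $\pi$ with probability at least $1/2$ over the model sample. Then NP = RP.*

**Proof.** (a) Condition on the generating topology and its internal states. The leaves are then independent, and each takes any given state with probability at least $1/K$. By Equation 3, $N_0/K\ge N_0^\alpha/(2M)^{O(1)}$. A Chernoff bound and a union bound show that, with probability $1-o(1)$, every sequence occurs at least $(q-1)M+3$ times. The data are then dense, and they remain dense when taxa are added. Since $\Lambda,K\le N$ for large $N_0$, Theorem 1 applies.

(b) Put $h=\lfloor N_0^\delta/3\rfloor$. Take a simple cubic bipartite expander with $h$ vertices on each side, so that every set of $j\le h/2$ left vertices has at least $(1+c)j$ neighbors, for an absolute constant $c>0$ (Hoory et al., 2006). Let $X$ be its edge set, and let the triples be the sets of edges at each vertex. The left triples form an exact cover, and so do the right triples.

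Let $a_L(T)$ count the left triples that are clades of $T|_X$. If $h/4\le a_L(T)\le h/2$, disjointness gives $a(T|_X)\le h-c\,a_L(T)$. So $T|_X$ is poor with $\gamma=c/4$.

A TBR move on $T$ induces at most one TBR move on $T|_X$. This destroys at most three of the disjoint triples that are clades: one where the tree is cut, and one at each new attachment. Thus $a_L$ changes by at most three.

Let $\mathcal A=\{T:a_L(T)<h/4\}$. Every move out of $\mathcal A$ ends at a tree whose restriction is poor. Trees displaying the right cover lie in $\mathcal A$, and trees displaying the left cover lie outside it. By Lemma 7, the stationary flow out of $\mathcal A$ is at most $e^{-sn}\min\{\pi(\mathcal A),\pi(\mathcal A^c)\}$. The bottleneck bound (Levin and Peres, 2017, Chapter 7) gives mixing time at least $e^{sn}/4\ge\exp(N_0^\delta)$.

(c) Petrank (1994) proved that there are constants $d$ and $\gamma_0>0$ for which the following is NP-hard. Given a family of triples with each element in at most $d$ of them, distinguish whether it has an exact cover or every disjoint subfamily misses at least a $\gamma_0$ fraction of the elements.

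To make triples share at most one element, replace each triple $\{x,y,z\}$ by five triples using six new elements:

$$\{x,x',x''\},\quad\{y,y',y''\},\quad\{z,z',z''\},\quad\{x',y',z'\},\quad\{x'',y'',z''\}.$$

A disjoint subfamily that covers all six new elements uses either the first three triples or the last two. So exact covers are preserved, and a disjoint subfamily missing $j$ elements yields one in the original instance missing at most $4j$. The number of elements grows by a factor of at most $1+2d$. The gap problem is therefore NP-hard for triple systems, with some constant $\gamma>0$.

Given such a system on $n$ elements, with $n$ large, put $N_0=\lceil n^{1/\delta}\rceil$. Choose the sets $C_u$ at random and simulate a model sample to total variation error $o(1)$. Both take polynomial time. Run the sampler, and accept if the restriction of its output to $X$ is not poor.

On a negative instance every phylogeny is poor, so we never accept. On a positive instance, Lemma 7 shows that we accept with probability at least $3/8-o(1)$. Hence NP = RP. We take $\delta$ to be the smaller of the values required in (b) and (c). ■

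### 6.3. Discussion

The two sides of the threshold reflect the same competition. Separating a group of related taxa from its relatives costs a likelihood factor of about $q^{-M}$, and it gains about $N_0$ choices of attachment. When $N_0$ is much smaller than $q^M$, the added taxa stay together and can encode a hard problem. When it is much larger, the model sample occupies every state and Lemma 4 applies.

At $M=\lceil(1+\alpha)\log_qN_0\rceil$, the lower bound in Theorem 3(b) is doubly exponential in the number of characters. The bound of Mossel and Vigoda (2006), on five taxa, is singly exponential.

## 7. CONCLUSION

We have shown that the posterior for densely sampled data is, within constant factors, the image of a log-concave mixture of random spanning trees. This gives a checkable condition for rapid mixing without heating. It also locates the sequence length at which efficient sampling stops being robust to added taxa.

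The results have limits. The polynomial exponents are large and do not suggest practical run lengths. The mutation parameters are fixed rather than inferred, and the argument uses the exponential prior. Theorem 2 counts steps of the chain and does not address the cost of evaluating integrated likelihoods for long sequences. Parts (b) and (c) of Theorem 3 apply in particular to worst-case data, but part (a) needs the model sample, so we have not determined the threshold constant for entirely adversarial alignments.
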